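# Asymptotic Expansion and Estimation of EPMC for Support Vector Machines and Other Non-smooth Linear Rules in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two normal populations with a common covariance matrix are to be separated by a linear rule which minimizes a convex loss plus a penalty. The dimension and both sample sizes are of order $n$. We prove that the expected probability of misclassification (EPMC) has an expansion in powers of $1/n$ to every order, and give a formula for the term of order $1/n$. The loss and the penalty may have kinks, so that the soft-margin and hard-margin support vector machines and their elastic-net versions are included. The loss is either classification-calibrated with at most quadratic growth, or the hard-margin constraint. We assume a ridge term of order $n$, covariance eigenvalues bounded above and below, a bounded mean difference, and a fitted coefficient vector which neither vanishes nor diverges. If the penalty has an $\ell_1$ part, the covariance matrix must be diagonal and the mean difference must have coordinates of order at most $n^{-1/2}$. Under the same conditions we construct, for every $M$, a consistent estimator of EPMC with bias $O(n^{-M})$.

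*Key words and phrases:* Cross-validation, elastic net, high dimension, Kac–Rice formula, Laplace approximation, misclassification error, support vector machine.

## 1 Introduction

Let $\Pi_1$ and $\Pi_2$ be the populations $\mathcal N_p(\mu_1,\Sigma)$ and $\mathcal N_p(\mu_2,\Sigma)$, with all parameters unknown. The training sample $x_1,\dots,x_N$ consists of $N_1$ observations from $\Pi_1$, labelled $y_i=1$, and $N_2$ from $\Pi_2$, labelled $y_i=-1$. For a convex loss $\ell$, let $(\hat w,\hat b)$ minimize

$$\sum_{i=1}^N\ell\big(y_i(w'x_i+b)\big)+\frac{n\lambda}{2}\sum_{j=1}^pw_j^2+\sqrt n\,\lambda_1\sum_{j=1}^p|w_j|. \tag{1.1}$$

Here $\lambda>0$, $\lambda_1\ge0$, and $n$ is a scale parameter, normally equal to $N$. A new observation $x$ is assigned to $\Pi_2$ when $\hat w'x+\hat b<0$. The expected probability of misclassification (EPMC) is

$$e(2|1)=P[\hat w'x+\hat b<0\mid x\in\Pi_1].$$

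The hinge loss $\ell(v)=(1-v)_+$ gives the soft-margin support vector machine (SVM) and, with $\lambda_1>0$, the doubly regularized SVM of Wang, Zhu and Zou (2006). The hard-margin SVM corresponds to $\ell=0$ on $[1,\infty)$ and $\ell=\infty$ elsewhere.

For Fisher's rule, EPMC was expanded by Okamoto (1963) with $p$ fixed, and by Tonda and Wakaki (2003) with $p$ proportional to $n$. Kubokawa, Hyodo and Srivastava (2011) obtained the term of order $1/n$, and a second-order unbiased estimator, when a bounded ridge is added to the matrix of sums of squares. These results depend on a closed form for the rule.

For rules such as (1.1), the high-dimensional limit of EPMC is known in many cases; see Huang (2017), Mignacco et al. (2020), Kammoun and Alouini (2021) and Loureiro et al. (2021). A principal tool is the convex Gaussian min-max theorem of Thrampoulidis, Oymak and Hassibi (2015), recently extended to matrix variables by Ghane, Malik and Hassibi (2026). For iterative algorithms with differentiable updates, Panahi (2026) proved an exact comparison for a perturbed algorithm, and proposed finite-sample corrections which rest on an unproved analytic continuation. Two problems remain:

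(I) The limit theorems do not give the term of order $1/n$. For a non-smooth rule even its existence is in doubt. For instance, the sample $\tau$-quantile of $n$ uniform variables has mean $\lceil n\tau\rceil/(n+1)$, whose coefficient of $1/n$ oscillates.

(II) Without an expansion, there is no basis for removing the bias of order $1/n$ from an estimator of EPMC.

This paper solves both problems to every order, under conditions (A1)–(A4) below. These require bounded parameters, a non-degenerate fitted rule and, when $\lambda_1>0$, a diagonal $\Sigma$ and a mean difference with small coordinates. We know of no earlier published proof of even the first correction for the SVM in this regime.

The estimator itself is never expanded. Instead we write down the density of the solution of the optimality conditions. The loss and the penalty enter it only through a product reference measure, and the rest is a smooth function of finitely many sums.

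Several ingredients are borrowed. Exact densities of minimum contrast estimators were given by Skovgaard (1990) and Jensen and Wood (1998). The Kac–Rice formula was applied to smooth high-dimensional empirical risks, on the exponential scale, by Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025). Subdifferentials are parametrized as in Minty (1962). The last step is a Laplace approximation for sums in the spirit of Bolthausen (1986), combined with Edgeworth expansions for smooth functions as in Götze and Hipp (1978).

Section 2 gives the expansion, Section 3 the estimators, and Section 4 some closing remarks. The longer proofs are in the appendix.

## 2 Asymptotic Expansion of EPMC

Let $\delta=\mu_1-\mu_2$, let $\sigma_1^2,\dots,\sigma_p^2$ be the eigenvalues of $\Sigma$, and let $|\cdot|$ be the Euclidean norm. Fix $K\ge1$ and assume the following.

**(A1)** Either $\ell:\mathbb R\to[0,\infty)$ is convex, $\ell(v)=O(1+v^2)$, and $\ell'(0)$ exists and is negative; or $\ell$ is the hard-margin loss.

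**(A2)** $N_1/n$, $N_2/n$, $p/n$ and all $\sigma_j^2$ lie in $[1/K,K]$.

**(A3)** If $\lambda_1=0$, then $|\delta|\le K$. If $\lambda_1>0$, then $\Sigma$ is diagonal and $\max_j|\delta_j|\le K/\sqrt n$.

**(A4)** With probability at least $1/K$, (1.1) has a solution and $1/K\le\hat w'\Sigma\hat w\le K$.

When $\hat b$ is not unique, any measurable choice is allowed. When there is no solution, the rule is arbitrary. Throughout, $n$ is large. The constants $c,C>0$ and the $O$-terms depend only on $K,\lambda,\lambda_1,\ell$ and the order $M$ of the expansion.

Condition (A4) excludes the trivial rule $\hat w=0$ and, for the hard margin, samples which cannot be separated with a non-vanishing margin. It is often automatic.

**Proposition 2.1** *Under (A1)–(A3), condition (A4) holds, with a larger $K$, in each of these cases:*

*(i) $\ell$ is finite and differentiable;*

*(ii) $\ell$ is finite and $|N_1-N_2|\le c_0n$, for a sufficiently small constant $c_0>0$;*

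*(iii) $\ell$ is the hard-margin loss and $p\ge(1+1/K)N$.*

We now standardize the problem. By translation we may take $\mu_1=-\mu_2$. We may also take $\Sigma$ diagonal, after a rotation if $\lambda_1=0$. For vectors of any length write $\langle u,v\rangle=u'v/n$ and $\|u\|^2=\langle u,u\rangle$. Put

$$\theta_j=\sqrt n\sigma_jw_j,\qquad \xi_j=\frac{\sqrt n\,\delta_j}{2\sigma_j},\qquad \rho_j(x)=\frac{\lambda x^2}{2\sigma_j^2}+\frac{\lambda_1|x|}{\sigma_j},$$

and let $\mathcal H_n$ be the measure with mass $1/n$ at each point $(\sigma_j,\xi_j)$. Then (1.1) becomes

$$\mathcal L(\theta,b)=\sum_i\ell\big(by_i+(A\theta)_i\big)+\sum_j\rho_j(\theta_j),\qquad A=n^{-1/2}Z+n^{-1}\mathbf 1\xi',$$

where $Z$ is an $N\times p$ matrix of independent standard normal variables. Given the sample, the error on $\Pi_1$ is the value at the minimizer of

$$F=\Phi\big(-(m+b)/q\big),\qquad m=\langle\xi,\theta\rangle,\quad q=\|\theta\|. \tag{2.1}$$

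To give the solution a density, we add a very small term $n\varepsilon_1b+\varepsilon_2|\theta|^2/2$ to $\mathcal L$, which is removed at the end. Let $K_1=2M+2$ and fix a sign. The variables $\pm n^{K_1}\varepsilon_1$ and $n^{2K_1}\varepsilon_2$ are independent of each other and of $Z$, and have a fixed smooth density $\psi$ supported in $[1,2]$. The optimality conditions are

$$v=by+A\theta,\qquad \eta+\varepsilon_2\theta=A'u,\qquad \langle y,u\rangle=\varepsilon_1, \tag{2.2}$$

$$u_i\in-\partial\ell(v_i),\qquad \eta_j\in\partial\rho_j(\theta_j). \tag{2.3}$$

We parametrize (2.3) by $t_i=v_i-u_i\in\mathbb R$ and $\tau_j=\theta_j+\eta_j\in\mathbb R$. Then $v_i$ and $-u_i$ are non-decreasing 1-Lipschitz functions of $t_i$, and $\theta_j$ and $\eta_j$ are such functions of $\tau_j$. Dots denote their derivatives, which exist almost everywhere.

**Lemma 2.1** *Assume (A1)–(A4). There is an event $\mathcal E$, depending only on $Z$ and of probability at least $1-Ce^{-cn}$, on which the perturbed and unperturbed problems have solutions, all of them in*

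$$\mathcal X=\{(t,\tau,b):\ \|\theta\|\ge c,\ \|u\|\ge c,\ \|\theta\|+\|\eta\|+\|u\|+\|v\|+|b|\le C\}.$$

We compare (2.2) with a model having independent coordinates. Let $\vartheta=(b,m,q,\chi,a,r,\kappa)$ be a free parameter with $q,\chi,r,\kappa>0$. For independent standard normal vectors $g\in\mathbb R^N$ and $h\in\mathbb R^p$, define $u,v,\theta,\eta$ by (2.3) and

$$v=m\mathbf 1+by+qg+\chi u,\qquad \eta=a\xi+rh-\kappa\theta. \tag{2.4}$$

Let $\bar R(\vartheta)$ be the expectation of

$$R=\big(\langle\xi,\theta\rangle-m,\ \|\theta\|^2-q^2,\ \langle\mathbf 1,u\rangle-a,\ \|u\|^2-r^2,\ \langle y,u\rangle,\ \langle g,u\rangle+\kappa q,\ \langle h,\theta\rangle-\chi r\big).$$

The system $\bar R(\vartheta)=0$ is a form of the equations of the first-order theory cited in Section 1. Existence and uniqueness for related systems were studied by Bellec and Koriyama (2023). We need a quantitative statement.

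**Lemma 2.2** *Assume (A1)–(A3). For every compact set $\Theta$ of parameters there are $\epsilon_0,C>0$ such that*

$$|\vartheta-\tilde\vartheta|\le C|\bar R(\vartheta)-\bar R(\tilde\vartheta)|$$

*whenever $\vartheta,\tilde\vartheta\in\Theta$ and $|\bar R(\vartheta)|,|\bar R(\tilde\vartheta)|\le\epsilon_0$.*

Model (2.4) becomes an exponential family when two sets $S\subset\{1,\dots,N\}$ and $J\subset\{1,\dots,p\}$ are adjoined. Define the measure

$$\nu(dt,d\tau,S,J)=\prod_{i\in S}|\dot u_i|\prod_{i\notin S}\dot v_i\prod_{j\in J}\dot\theta_j\prod_{j\notin J}\dot\eta_j\;dt\,d\tau .$$

Let $P_\vartheta$ have the $\nu$-density

$$\pi_\vartheta=(2\pi q^2)^{-N/2}(2\pi r^2)^{-p/2}\chi^{|S|}\kappa^{|J|}\exp\{-(|g|^2+|h|^2)/2\},$$

where $g$ and $h$ are read off from (2.4). Since $q\,dg_i=(\dot v_i+\chi|\dot u_i|)dt_i$ and $r\,dh_j=(\dot\eta_j+\kappa\dot\theta_j)d\tau_j$, summation over $S$ and $J$ gives back (2.4). Stein's identity gives

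$$E_\vartheta|S|=-n\chi E_\vartheta\langle g,u\rangle/q,\qquad E_\vartheta|J|=n\kappa E_\vartheta\langle h,\theta\rangle/r. \tag{2.5}$$

Expanding the squares, we can write $\pi_\vartheta=\chi\exp\{n\alpha(\vartheta)'T+n\alpha_0(\vartheta)\}$ with smooth $\alpha,\alpha_0$ and

$$\begin{aligned}T=\big(&\|v\|^2,\langle u,v\rangle,\|u\|^2,\langle\mathbf 1,v\rangle,\langle y,v\rangle,\langle\mathbf 1,u\rangle,\langle y,u\rangle,(|S|-1)/n,\\&\|\eta\|^2,\langle\theta,\eta\rangle,\|\theta\|^2,\langle\xi,\eta\rangle,\langle\xi,\theta\rangle,|J|/n\big)'\in\mathbb R^{14}.\end{aligned}$$

Let $T^\circ$ be the same vector with $|S|/n$ as its eighth entry. Define the $3\times14$ matrix $L$ by

$$LT=(T_7,\ T_2-T_{10},\ T_8-T_{14})'.$$

To each $(T,b)$ we attach the parameter $\vartheta(T,b)$ with the same $b$ and

$$m=T_{13},\quad q^2=T_{11},\quad a=T_6,\quad r^2=T_3,$$

$$\chi\kappa=\max(T_{14},1/n),\qquad \chi r^2-\kappa q^2=\varpi:=T_2-am-bT_7. \tag{2.6}$$

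Equations (2.2) force

$$\varepsilon_1=T_7,\qquad \varepsilon_2=(T_2-T_{10}-bT_7)/q^2, \tag{2.7}$$

and below $\varepsilon_1,\varepsilon_2$ also denote these functions of $(T,b)$. The vector $R=R(T,\vartheta)$ is affine in $T$, and substitution gives

$$R(T,\vartheta(T,b))=(0,0,0,0,\varepsilon_1,0,-\varepsilon_2q^2/r). \tag{2.8}$$

One more factor is needed. With the values (2.6), let $f=v-by-m\mathbf 1$, $e=\eta+\varepsilon_2\theta-a\xi$ and

$$\bar A=\frac1n\Big(\mathbf 1\xi'+\frac{f\theta'}{q^2}+\frac{ue'}{r^2}-\frac{\varpi u\theta'}{q^2r^2}\Big).$$

For $|J|=k$ and $|S|=k+1$, define the square matrices

$$B_0=(\bar A_{SJ},\,n^{-1/2}y_S),\qquad B_1=I-\frac{u_Su_S'}{nr^2},\qquad B_2=\mathrm{diag}\Big(I-\frac{\theta_J\theta_J'}{nq^2},\,0\Big).$$

Since $B_0$ has rank at most four and $B_2$ is singular, we may write

$$\det\begin{pmatrix}B_1&-sB_0\\B_0'&B_2\end{pmatrix}=\sum_{l=1}^4d_ls^l,\qquad D=\sum_{l=1}^{\min(4,k+1)}\frac{n^{l-1}(k+1-l)!}{k!}\,d_l .$$

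Let $G_S$ and $G_J$ be the Gram matrices, for $\langle\cdot,\cdot\rangle$, of $(\mathbf 1,y,u,v)$ restricted to $S$ and of $(\xi,\theta,\eta)$ restricted to $J$. By Sylvester's identity the determinant equals $\det(I+B_3\,\mathrm{diag}(G_S,G_J,1))$, for an $8\times8$ matrix $B_3$ depending on $(T,b,s)$. Hence each $d_l$ is a linear combination, with coefficients smooth in $(T,b)$, of terms

$$W=(\text{a minor of }G_S)\times(\text{a minor of }G_J). \tag{2.9}$$

**Proposition 2.2** *Assume (A1)–(A3), and let $\mathcal X$ be any set of the form in Lemma 2.1. Almost surely, the perturbed problem has at most one solution in $\mathcal X$. Its law on $\mathcal X$ is the marginal of a non-negative density with respect to $\nu\times db$, of the form*

$$1\{|S|=k+1\}\,\psi_\varepsilon(\varepsilon_1,\varepsilon_2)\,\sqrt{\frac{2\pi}{n}}\,\frac{r}{q\chi}\,\frac{k!\exp(n\chi\kappa)}{(n\chi\kappa)^k}\,D\,\pi_{\vartheta(T,b)}\,\{1+O(n\varepsilon_2)\}. \tag{2.10}$$

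*Here $k=|J|$, and $\psi_\varepsilon$ is the density of $(\varepsilon_1,\varepsilon_2)$.*

This density already locates the solution.

**Lemma 2.3** *Assume (A1)–(A4). Then $\bar R$ has exactly one zero $\vartheta_*$. It lies in a fixed compact set, and the Jacobian matrix of $\bar R$ there has a bounded inverse. Let $T_*=E_{\vartheta_*}T^\circ$. For a sufficiently large constant $K_2$, the density (2.10) gives mass $O(n^{-M})$ to the part of $\mathcal X$ where*

$$|T-T_*|+|b-b_*|>K_2\sqrt{(\log n)/n}.$$

**Proof.** On $\mathcal X$, (2.6) gives $\chi,\kappa\in[c/n,C]$, and (2.10) is at most $n^C\pi_{\vartheta(T,b)}$. Cover the range of $\vartheta(T,b)$ by a grid of mesh $n^{-3}$, and let $\vartheta$ be the grid point nearest to $\vartheta(T,b)$. The gradient of $\log\pi_\vartheta$ is $O(n^2)$, so $\pi_{\vartheta(T,b)}\le C\pi_\vartheta$. By (2.8), $|R(T,\vartheta)|\le C/n$ on the support of (2.10). Thus the mass of any event within the cell of $\vartheta$ is at most $n^C$ times the $P_\vartheta$-probability of its intersection with $\{|R(T,\vartheta)|\le C/n\}$. There are polynomially many cells.

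In (2.4), $\theta_j$ is a multiple of a soft-thresholded value of $a\xi_j+rh_j$, so $E_\vartheta\langle h,\theta\rangle\ge c$. The variable $\langle h,\theta\rangle$ is a normal variable of variance $O(1/n)$ plus an average of independent terms of size $O(h_j^2)$. By Bernstein's inequality and the last entry of $R$, cells with $\chi$ below a small constant have exponentially small mass.

For the other cells, $|u_i|\le C(1+|g_i|)$. Since $\ell$ is not affine, $u_i$ is a non-constant, non-increasing function of $g_i$, and compactness gives $E_\vartheta[g_iu_i]\le-c$. The sixth entry of $R$ then excludes small $\kappa$ in the same way.

The remaining grid points lie in a fixed compact set. By Lemma A.1 and Chernoff's bound, outside mass $O(n^{-M})$ we have $|T-E_\vartheta T^\circ|\le C\sqrt{(\log n)/n}$. Hence $|\bar R(\vartheta)|\le C\sqrt{(\log n)/n}$. Such a grid point exists, because the total mass is close to one by Lemma 2.1.

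By Lemma A.1, the maps $\vartheta\mapsto E_\vartheta T^\circ$ and $\bar R$ have bounded derivatives of all orders. Lemma 2.2, applied on a slightly larger compact set, bounds the inverse Jacobian wherever $|\bar R|<\epsilon_0$. The inverse function theorem therefore gives a zero $\vartheta_*$. Lemma 2.2 shows that it is unique and that $|\vartheta-\vartheta_*|\le C|\bar R(\vartheta)|$. The last assertion follows. ∎

From $\bar R(\vartheta_*)=0$, (2.4) and (2.5) we get $LT_*=0$ and $\vartheta(T_*,b_*)=\vartheta_*$. Write $E_*=E_{\vartheta_*}$, and let

$$\Lambda(z)=n^{-1}\log E_*\exp\{nz'(T^\circ-T_*)\}.$$

Let $E_z$ denote expectation after tilting $P_{\vartheta_*}$ by $\exp(nz'T^\circ)$. By independence, $\Lambda(z)$, $E_zG_S$ and $E_zG_J$ involve only one-dimensional normal integrals. With $z(T,b)=\alpha(\vartheta(T,b))-\alpha(\vartheta_*)$ and $\omega\in\mathbb R^3$, define

$$H(T,b)=z(T,b)'(T-T_*)-\Lambda(z(T,b)),$$

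$$\Psi(T,b,z,\omega)=H(T,b)+\Lambda(z)-z'(T-T_*)+\omega'LT,$$

$$\mathcal A(T,b,z)=qr\exp(-z_8)\sum_{l=1}^4T_{14}^{3/2-l}d_l .$$

In $\mathcal A$, the matrices $G_S,G_J$ are replaced by $E_zG_S,E_zG_J$. Regard $F$, $\Psi$ and $\mathcal A$ as functions of the 32 coordinates of $(T,b,z,\omega)$. Subscripts on them denote partial derivatives at the stationary point $(T_*,b_*,0,0)$ of $\Psi$. We can now state the main result.

**Theorem 2.1** *Assume (A1)–(A4). For every integer $M\ge1$,*

$$e(2|1)=\Phi\Big(-\frac{m_*+b_*}{q_*}\Big)+\sum_{j=1}^{M-1}\frac{c_j}{n^j}+O(n^{-M}). \tag{2.11}$$

*For given $\ell,\lambda,\lambda_1$, the leading term and the $c_j$ are functions of $N_1/n$, $N_2/n$ and $\mathcal H_n$ alone. They are bounded, and extend to smooth functions of $N_1/n$ with bounded derivatives of all orders on a neighbourhood of fixed size.*

*The Hessian $\Psi''$ is invertible, and $\mathcal A$ is positive at the stationary point. With $\Omega=-(\Psi'')^{-1}$,*

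$$c_1=\frac12\sum_{i,j}F_{ij}\Omega_{ij}+\sum_{i,j}F_i\Omega_{ij}\Big\{\frac{\mathcal A_j}{\mathcal A}+\frac12\sum_{k,l}\Psi_{jkl}\Omega_{kl}\Big\}. \tag{2.12}$$

*The same statements hold for the expectation of any fixed bounded measurable function $F(m,q,b)$ which is smooth for $q>0$, with leading term $F(m_*,q_*,b_*)$.*

The proof is in Section A.5, where Step 4 gives a finite algorithm for every $c_j$. Combining the theorem with Proposition 2.1 gives the following.

**Corollary 2.1** *Under (A2) and (A3), (2.11) and (2.12) hold for the soft-margin SVM when $N_1=N_2$, and for the hard-margin SVM when $p\ge(1+1/K)N$.*

**Remark 2.1** The choice $F=\Phi(-(m-b)/q)$ gives $e(1|2)$. Applying the theorem to $F$ and $F^2$ shows that the conditional error has variance $n^{-1}\sum_{i,j}F_i\Omega_{ij}F_j+O(n^{-2})$.

**Remark 2.2** For $\ell(v)=(1-v)^2/2$, $\lambda_1=0$ and $N_1=N_2$, (1.1) is ridge-type discriminant analysis with ridge $n\lambda$. The bounded ridge of Kubokawa, Hyodo and Srivastava (2011) corresponds to $\lambda=O(1/n)$, which is not covered here.

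## 3 Higher-order Unbiased Estimators of EPMC

The smoothness of the coefficients in $N_1/n$ allows extrapolation from smaller samples. The device is that of the generalized jackknife of Schucany, Gray and Owen (1971).

Keep $n$, and hence the penalty, fixed. Discard $j-1$ observations of $\Pi_1$, and let $CV_j$ be the leave-one-out error rate on the remaining observations of $\Pi_1$. Define

$$\hat e_M(2|1)=\sum_{j=1}^M(-1)^{j-1}\binom MjCV_j .$$

For example, $\hat e_2(2|1)=2CV_1-CV_2$.

**Theorem 3.1** *Assume (A1)–(A4). For every fixed $M$,*

$$E[\hat e_M(2|1)]=e(2|1)+O(n^{-M}),\qquad E\big[\{\hat e_M(2|1)-e(2|1)\}^2\big]\to0 .$$

**Proof.** Section A.1 shows that deleting a bounded number of observations preserves (A4), with a larger $K$, and changes $\hat\theta$ by $o_p(1)$ in the norm $\|\cdot\|$. Let $e_j$ be EPMC for the sample sizes $(N_1-j,N_2)$. Then $E[CV_j]=e_j$, so

$$e(2|1)-E[\hat e_M(2|1)]=\sum_{j=0}^M(-1)^j\binom Mje_j .$$

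Insert (2.11) for each $e_j$. Since $\vartheta_*$ is unique, the coefficients are values of the same smooth functions at the points $(N_1-j)/n$. Their $M$th differences are $O(n^{-M})$, which proves the first claim.

Next consider two observations of $\Pi_1$. Each is independent of the rules fitted without it. Its leave-one-out score therefore differs by $o_p(1)$ from its score under the rule fitted without both. Here we also use that the intercepts are $b_*+o_p(1)$, by Theorem 2.1. Under the rule fitted without both, the two scores are conditionally independent and normal, with mean $m_*+b_*+o_p(1)$ and variance $q_*^2+o_p(1)$. Hence the covariance of the two error indicators tends to zero, and so does the variance of each $CV_j$. ∎

## 4 Concluding Remarks

Under (A1)–(A4), kinks in the loss or the penalty produce neither fractional powers of $n$ nor oscillating terms in EPMC. They affect only the measure $\nu$. Because the dimension is proportional to $n$, the constrained sums in (2.10) have enough independent terms to smooth them out (Lemma A.2).

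The proof uses normality and $\lambda>0$. It does not treat the pure lasso, an $\ell_1$ penalty with correlated variables, or the boundary of separability. The results are asymptotic, and their accuracy in small samples has not been studied numerically.

## A Appendix

### A.1 Proofs of Lemma 2.1 and Proposition 2.1

We use standard facts on Gaussian matrices (Vershynin, 2018). Each of the following holds with probability at least $1-Ce^{-cn}$.

(a) The operator norm of $Z$ is at most $C\sqrt n$.

(b) $|Z'u|\ge c\sqrt n|u|$ for all $u$ with at most $cn$ non-zero entries.

(c) For fixed $\epsilon>0$ and a given set of probability at least $1/(2K)$, $Z$ is within Frobenius distance $\epsilon\sqrt n$ of that set.

In (c) take the set on which (a) and the event in (A4) hold, and let $\tilde Z$ be a nearby point of it. Let $\mathcal E$ be the intersection of the three events.

**[1] Finite loss.** On the class with $by_i\le0$ use $\ell(v)\ge\ell'(0)v$, and on the other class use $\ell\ge0$. This bounds the objective, perturbed or not, from below by $n(c|b|-C\|\theta\|+c\|\theta\|^2)$. Its value at zero is $N\ell(0)$. So minimizers exist, and $\|\theta\|$, $|b|$, $\|v\|$ and $\|\eta\|$ are bounded. So is $\|u\|$, because the subgradients of $\ell$ grow at most linearly.

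On this bounded set, the objective differs from the unperturbed objective for $\tilde Z$ by at most $C\epsilon n$. By strong convexity in $\theta$, the two minimizers satisfy $\|\theta-\tilde\theta\|^2\le C\epsilon$. For small $\epsilon$ this gives $\|\theta\|\ge c$.

**[2] Hard margin.** Split any $u\in\mathbb R^N$ into its $cn$ largest entries and the rest. The rest has norm $\|\cdot\|$ at most $Cn^{-1}\sum|u_i|$, so (a) and (b) give

$$\|u\|\le C\Big(\|A'u\|+n^{-1}\sum|u_i|\Big). \tag{A.1}$$

By duality, for each $f\in\mathbb R^N$ there is $\theta^\circ$ with

$$\|\theta^\circ\|\le C\|f\|,\qquad \max_i|(A\theta^\circ-f)_i|\le C\|f\|. \tag{A.2}$$

Averaging the constraints $v_i\ge1$ over each class shows that every feasible point has $\|\theta\|\ge c$ and $|b|\le C\|\theta\|$. Let $(\tilde\theta,\tilde b)$ be the solution for $\tilde Z$, and apply (A.2) to $f=(\tilde A-A)\tilde\theta$. For small $\epsilon$, the point $2(\tilde\theta+\theta^\circ,\tilde b)$ is feasible. Thus minimizers exist, with $\|\theta\|$, $|b|$, $\|v\|$ and $\|\eta\|$ bounded. Since $u_i\ge0$ and $u_iv_i=u_i$, (2.2) gives $n^{-1}\sum|u_i|=\langle u,v\rangle\le C$. Then (A.1) bounds $\|u\|$.

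In both cases $c\|\theta\|\le\|\eta+\varepsilon_2\theta\|\le C\|u\|$. This proves Lemma 2.1.

**[3] Proof of Proposition 2.1.** The upper bound on $\|\theta\|$ in [1] and the lower bound in [2] use only (a). So in each case only the opposite bound is needed.

In case (i), let $b_0$ minimize $\mathcal L(0,\cdot)$. In case (ii), let $b_0=0$, which is within $C|N_1-N_2|$ of the minimum value because $\ell(b)+\ell(-b)\ge2\ell(0)$. Put $u_i^\circ=-\ell'(y_ib_0)$, so that $c\le\|u^\circ\|\le C$. The coordinates of $A'u^\circ$ are independent normal variables with variance $\|u^\circ\|^2$. With probability tending to one, at least $cn$ of them exceed $1+\lambda_1/\sigma_j$ in absolute value. Let $\theta^\circ$ be their sign vector, with zeros elsewhere.

For each $\epsilon>0$, the first-order Taylor remainder of $\ell$ at $\pm b_0$ is at most $\epsilon|x|+C_\epsilon x^2$. Hence, for a small constant $s>0$,

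$$\mathcal L(s\theta^\circ,b_0)\le\mathcal L(0,b_0)-cn .$$

On the other hand, $\mathcal L(\hat\theta,\hat b)\ge\mathcal L(0,\hat b)-Cn\|\hat\theta\|$. Thus $\|\hat\theta\|\ge c$, provided $c_0$ is small in case (ii).

In case (iii), the $N$th singular value of $Z$ restricted to $\xi^\perp$ is at least $c\sqrt n$ with probability tending to one. Then $A\theta=\mathbf 1$ has a solution with $\|\theta\|\le C$. ∎

**[4] Deleting observations.** Let $(\theta^-,b^-)$ be the solution after a bounded number of observations are deleted. It is bounded on $\mathcal E$ and independent of the deleted observations, whose scores are therefore $O_p(1)$.

For finite $\ell\ge0$, it minimizes the full objective up to $O_p(1)$. Hence $\|\hat\theta-\theta^-\|^2=O_p(1/n)$.

For the hard margin, (A.2) and a rescaling give a point which is feasible for the full problem and within $O_p(n^{-1/2})$ of $\theta^-$. So $\hat\theta$ solves the reduced problem up to $o_p(n)$, and $\|\hat\theta-\theta^-\|=o_p(1)$.

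In both cases (A4) passes to the reduced sample.

### A.2 Proof of Lemma 2.2

Realize (2.4) for $\vartheta$ and $\tilde\vartheta$ with the same $g$ and $h$. In this proof, inner products and norms include the expectation. For any quantity $x$ let $\Delta x=\tilde x-x$, and put

$$\mathsf E^2=|\Delta\vartheta||\Delta\bar R|+|\Delta\bar R|^2+\epsilon_0|\Delta\vartheta|^2 .$$

Write $\approx$ for equality up to $O(\mathsf E)$. Let $\chi_0,\kappa_0,q_0,r_0$ be the averages of the two parameter values. From (2.4) and the definition of $R$,

$$\langle\Delta u,\Delta v\rangle=\Delta m\Delta a-\Delta q\,\Delta(\kappa q)+r_0\Delta\chi\Delta r+\chi_0\|\Delta u\|^2+O(\mathsf E^2),$$

$$\langle\Delta\theta,\Delta\eta\rangle=\Delta m\Delta a+\Delta r\,\Delta(\chi r)-q_0\Delta\kappa\Delta q-\kappa_0\|\Delta\theta\|^2+O(\mathsf E^2).$$

By (2.3), the first left-hand side is non-positive and the second is at least $c\|\Delta\theta\|^2$. Subtraction gives

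$$c\|\Delta\theta\|^2+\chi_0\{\|\Delta u\|^2-(\Delta r)^2\}+\kappa_0\{\|\Delta\theta\|^2-(\Delta q)^2\}\le C\mathsf E^2 .$$

Since $\|u\|^2=r^2+\bar R_4$, we have $\Delta\|u\|=\Delta r+O(|\Delta\bar R|+\epsilon_0|\Delta\vartheta|)$. The same holds for $\Delta\|\theta\|$ and $\Delta q$. Also

$$\|\Delta u\|^2-(\Delta\|u\|)^2=\|u\|\|\tilde u\|\,\big\|\Delta(u/\|u\|)\big\|^2 .$$

It follows that $\Delta\theta\approx0$ and $\Delta u\approx su$, where $s=\Delta r/r$. The entries of $\bar R$ now give

$$\Delta m\approx0,\quad \Delta q\approx0,\quad \Delta(\chi r)\approx0,\quad \Delta a\approx sa,\quad \Delta\kappa\approx s\kappa .$$

By (2.4), therefore, $\Delta\eta\approx s\eta$.

At least $p/2$ indices have $|\xi_j|\le C$. For these, when $h_j$ exceeds a large constant, both $\theta_j$ and $\tilde\theta_j$ are at least one. On that event $\eta_j\ge c$ and $\Delta\eta_j=\lambda\Delta\theta_j/\sigma_j^2$. Hence $s\approx0$. So $\Delta u\approx0$, and every coordinate of $\Delta\vartheta$ other than $\Delta b$ is $O(\mathsf E)$.

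Finally, write $u_i=U(v_i-\chi u_i)$, where $U$ is non-increasing and $1/\chi$-Lipschitz. The same function gives $\tilde u_i=U(\tilde v_i-\chi\tilde u_i)$. For $y_i=1$ we conclude that

$$E\,U(m+\tilde b+qg_i)\approx E\,U(m+b+qg_i).$$

The derivative of the right-hand side in $b$ is $E[g_iu_i]/q\le-c$, uniformly on compact sets. Thus $\Delta b\approx0$. We have shown that $|\Delta\vartheta|\le C\mathsf E$, which gives the lemma for small $\epsilon_0$. ∎

### A.3 Proof of Proposition 2.2

**[1] Counting the solutions.** Put $x=(t,\tau,b)$ and

$$\mathcal G(x)=(v-by-A\theta,\ \eta+\varepsilon_2\theta-A'u,\ n\varepsilon_1-y'u).$$

This is affine in $(Z,\varepsilon_1,\varepsilon_2)$, and its linear part $\Xi(x)$ is onto when $u\ne0$ and $\theta\ne0$. Locally, parametrize the solutions $(Z,\varepsilon_1,\varepsilon_2)$ of $\mathcal G(x)=0$ by $x$ and by coordinates in a Lipschitz orthonormal frame of $\ker\Xi(x)$. This is a locally Lipschitz map between spaces of equal dimension, with Jacobian $|\det\partial_x\mathcal G|\det(\Xi\Xi')^{-1/2}$.

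The area formula (Evans and Gariepy, 1992) states that the change of variables formula holds for such maps, with preimages counted. Hence the expected number of solutions in a set is the integral over that set of

$$p_{\mathcal G(x)}(0)\,E\big[|\det\partial_x\mathcal G|\ \big|\ \mathcal G(x)=0\big], \tag{A.3}$$

where $p_{\mathcal G(x)}$ is the density of $\mathcal G(x)$. This number is finite on a compact neighbourhood of $\mathcal X$. The solution set is convex, being an affine image of the set of saddle points of a convex-concave function. So a solution in $\mathcal X$ is almost surely unique, and (A.3) is its density.

**[2] The first factor.** The equation $\mathcal G(x)=0$ means (2.7) together with $Z\theta=\sqrt nf$ and $Z'u=\sqrt ne$. Note that $\langle u,f\rangle=\langle\theta,e\rangle=\varpi$. Given $Z\theta$, the component of $Z'u/\sqrt n$ orthogonal to $\theta$ is normal with variance $r^2$ in each direction. The randomness along $\theta$ comes from $\varepsilon_2$. Thus

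$$p_{\mathcal G(x)}(0)=\frac{\psi_\varepsilon}{n^{3/2}q}(2\pi q^2)^{-N/2}(2\pi r^2)^{-(p-1)/2}\exp\Big\{-\frac n2\Big(\frac{\|f\|^2}{q^2}+\frac{\|e\|^2}{r^2}-\frac{\varpi^2}{q^2r^2}\Big)\Big\}.$$

Since $\varpi=\chi r^2-\kappa q^2$, the expression in parentheses in the exponent equals

$$\frac{\|f-\chi u\|^2}{q^2}+\frac{\|e+\kappa\theta\|^2}{r^2}-2\chi\kappa=\|g\|^2+\|h\|^2-2\chi\kappa+O(\varepsilon_2).$$

**[3] The determinant.** With $A_1=(A,y)$,

$$\partial_x\mathcal G=\mathrm{diag}(\dot v,\dot\eta+\varepsilon_2\dot\theta,0)+\begin{pmatrix}0&-A_1\\A_1'&0\end{pmatrix}\mathrm{diag}(|\dot u|,\dot\theta,1).$$

Expansion in principal minors gives

$$\det\partial_x\mathcal G=\sum_{|S|=|J|+1}\prod_{S}|\dot u_i|\prod_{S^c}\dot v_i\prod_J\dot\theta_j\prod_{J^c}(\dot\eta_j+\varepsilon_2\dot\theta_j)\,\det(A_{SJ},y_S)^2 .$$

All terms are non-negative. Since $\dot\eta_j\ge c$, dropping $\varepsilon_2$ changes each term by a factor $1+O(n\varepsilon_2)$.

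Given $\mathcal G(x)=0$, the matrix $A$ is distributed as $\bar A+n^{-1/2}P_uZP_\theta$, where $P_u$ and $P_\theta$ project onto $u^\perp$ and $\theta^\perp$. Hence $(\sqrt nA_{SJ},y_S)$ is distributed as $\sqrt nB_0+B_1^{1/2}Z_0B_2^{1/2}$, where $Z_0$ is a standard normal matrix of order $k+1$. Distinct minors of $Z_0$ are orthogonal, and a minor of order $j$ has second moment $j!$. So for any fixed matrix $B$,

$$E\det(B+Z_0)^2=\sum_l(k+1-l)!\,[s^l]\det(I+sB'B),$$

where $[s^l]$ extracts the coefficient of $s^l$. Apply this first with $B_1$ and $B_2$ replaced by positive definite matrices, and pass to the limit. The result is

$$E[\det(A_{SJ},y_S)^2\mid\mathcal G(x)=0]=n^{-k}\sum_l(k+1-l)!\,n^ld_l=n^{1-k}k!\,D .$$

Multiplying by the first factor gives (2.10). ∎

### A.4 Generating functions of the independent model

Under $P_\vartheta$, the vector $nT^\circ$ is a sum of $N+p$ independent terms, one for each $i$ and one for each $j$. Let $W$ be as in (2.9).

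**Lemma A.1** *Define $\Lambda$ and $E_z$ with any $\vartheta$ in a compact set in place of $\vartheta_*$. On a fixed complex neighbourhood of zero, $\Lambda$ is analytic and bounded, and $E_zW$ is a polynomial in $1/n$ with bounded analytic coefficients. Its constant term is $W$ evaluated at $E_zG_S$ and $E_zG_J$. For given $\vartheta$, the function $\Lambda$ and these coefficients depend only on $\mathcal H_n$ and, polynomially, on $N_1/n$ and $N_2/n$.*

**Proof.** The term for $i$ is $O(1+g_i^2)$. If $\lambda_1>0$, the term for $j$ is $O(1+h_j^2)$. Their generating functions are therefore within $1/2$ of one for small $|z|$, and their tilted moments are bounded.

If $\lambda_1=0$, the indicator of $j\in J$ is independent of $h_j$, and the other entries are quadratic forms in $(\xi_j,h_j)$. The normal integral shows that the logarithm of the generating function is $O(1+\xi_j^2)$. It also shows that the tilted mean of the contribution to $nG_J$ is a bounded matrix plus $\xi_j^2$ times a bounded matrix of rank one. Since $\|\xi\|\le C$, the claim on $\Lambda$ follows in both cases.

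The polarization of a minor is a symmetric multilinear form which vanishes when a matrix of rank one fills two of its arguments. The Gram matrices are sums of independent matrices of rank at most one. So the mean of a minor is a sum, over distinct indices, of this form evaluated at the individual means. Inclusion–exclusion converts this into unrestricted averages with repeated arguments, with a factor $1/n$ for each coincidence. By the vanishing property, an index $j$ contributes at most a factor $C(1+\xi_j^2)$, however often it is repeated. ∎

Let $Y=\sqrt n(T-T_*)$ and $\Gamma=\Lambda''(0)$. The matrix $\Gamma$ may be singular, but it is non-degenerate in the three constrained directions.

**Lemma A.2** *We have $L\Gamma L'\ge cI$. If $|\zeta|\le n^{1/24}$, $|\omega|\ge n^{1/12}$ and $|\omega_3|\le\pi\sqrt n$, then*

$$\big|E_*\big[W\exp\{\mathrm i(\zeta+L'\omega)'Y\}\big]\big|\le C\exp(-cn^{1/6}).$$

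**Proof.** For a real random variable $V$ with an independent copy $\tilde V$, let

$$d(V)^2=1-|E\exp(\mathrm iV)|^2=2E\sin^2\{(V-\tilde V)/2\}.$$

Then $d$ is subadditive and $d(V)^2\le\mathrm{Var}(V)$. Put $s=\omega/\sqrt n$. Up to constants, the independent terms of $\omega'LY$ are

$$s_1y_iu_i+s_2u_iv_i+s_31\{i\in S\}\quad\text{and}\quad-s_2\theta_j\eta_j-s_31\{j\in J\}.$$

Take $j$ with $|\xi_j|\le C$, and restrict $h_j$ to a fixed unit interval on which $\theta_j\ge1$. There $\theta_j\eta_j$ has derivative in $[c,C]$, and $j\in J$ has conditional probability $\kappa/(\kappa+\lambda/\sigma_j^2)$. So the law of $(\theta_j\eta_j,1\{j\in J\})$ dominates $c$ times the uniform law on the product of an interval of length $c$ and $\{0,1\}$. The term for $j$ therefore has

$$d\ge c\min(|s_2|+|s_3|,1).$$

Next, $u_i$ is a monotone Lipschitz function of $g_i$ which covers a fixed interval on a bounded range of $g_i$. Its law thus dominates a multiple of a uniform law, and the term for $i$ has

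$$d\ge c\min(|s_1|,1)-C(|s_2|+|s_3|).$$

Consequently, at least $cn$ terms have $d\ge c\min(|s|,1)$. Taking $s$ small gives $L\Gamma L'\ge cI$. Adding $\zeta$ changes each of these values of $d$ by $O(|\zeta|/\sqrt n)$, which is of smaller order than the bound. Finally, $W$ is a sum of products involving at most seven indices each, and their expected absolute values have a bounded sum. Multiplying the characteristic functions of the other terms proves the lemma. ∎

### A.5 Proof of Theorem 2.1

Steps 1 to 4 concern the perturbed problem.

**[1] Reduction to independent sums.** Put $\beta=\sqrt n(b-b_*)$ and $X=(Y,\beta)$. By Lemma 2.3 we may multiply (2.10) by a smooth cut-off which is one for $|X|\le K_2\sqrt{\log n}$ and zero for $|X|\ge2K_2\sqrt{\log n}$. We enlarge $\mathcal X$, if necessary, to contain its support. Since each $\pi_\vartheta$ integrates to one,

$$\pi_{\vartheta(T,b)}/\pi_{\vartheta_*}=(\chi/\chi_*)\exp\{nH(T,b)\}.$$

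On the support of the cut-off, $k=n\chi\kappa=nT_{14}$, and Stirling's series applies. The density is non-negative with mass at most one, so relative errors $O(n^{-M})$ in it are negligible. Also

$$\psi_\varepsilon=n^{3K_1}\psi(\pm x_1)\psi(x_2/q^2),\qquad x=\big(n^{K_1}T_7,\ n^{2K_1}(T_2-T_{10}-bT_7)\big)'.$$

Here $x=\mathsf N((LY)_1,(LY)_2)'$, for a matrix $\mathsf N$ which depends on $b$ and satisfies $\det\mathsf N=n^{3K_1-1}$ and $\mathsf N^{-1}=O(n^{1/2-K_1})$. Thus

$$E[F]=\sum_W\int E_*\big[W\,G_W(Y,\beta,x)\det\mathsf N\,\sqrt n\,1\{(LY)_3=0\}\big]d\beta+O(n^{-M}). \tag{A.4}$$

The function $G_W$ is the product of the cut-off, $\psi(\pm x_1)\psi(x_2/q^2)$, $F$, $\exp(nH)$ and a smooth function of $(T,b,1/n)$. Since $H$ and its gradient vanish at $(T_*,b_*)$, we have $nH=O(\log n)$ on the support. Hence every derivative of $G_W$ is $O(n^{C_1})$, where $C_1$ does not depend on the order of the derivative.

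**[2] Passage to normal integrals.** Fix $\beta$, and let $\hat G_W$ be the Fourier transform of $G_W$ in $(Y,x)$. Since $\sqrt n(LY)_3$ is an integer, the expectation in (A.4) is a constant times

$$\iint_{|\omega_3|\le\pi\sqrt n}\hat G_W\big(\zeta,(\mathsf N')^{-1}(\omega_1,\omega_2)'\big)\,\varphi(\zeta+L'\omega)\,d\zeta\,d\omega, \tag{A.5}$$

where $\varphi(\zeta)=E_*[W\exp(\mathrm i\zeta'Y)]$. For small $z=\mathrm i\zeta/\sqrt n$ we have $\varphi(\zeta)=\exp\{n\Lambda(z)-z_8\}E_zW$. By Lemma A.1 and Taylor's theorem, for any integer $K_3$ and $|\zeta|\le Cn^{1/12}$,

$$\varphi(\zeta)=\exp(-\zeta'\Gamma\zeta/2)\sum_{j<K_3}n^{-j/2}P_j(\mathrm i\zeta)+O(n^{-K_3/4}). \tag{A.6}$$

Each $P_j$ is a polynomial with bounded coefficients and the parity of $j$.

In (A.5), replace $\varphi$ by the main part of (A.6) and let $\omega_3$ range over $\mathbb R$. There are three regions.

- If $|\zeta|>n^{1/24}$, both integrals are smaller than every power of $n$, by the decay of $\hat G_W$. For the unbounded range of $\omega_3$ we also use $L\Gamma L'\ge cI$.
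- If $|\zeta|\le n^{1/24}$ and $|\omega|>n^{1/12}$, the same holds by Lemma A.2.
- In the remaining region the difference is $O(n^{C-K_3/4})$, with $C$ independent of $K_3$.

Choosing $K_3$ last, we make the total error $O(n^{-M})$, also after integration over $\beta$.

Now invert the Fourier transform. The term containing $P_j$ is obtained from (A.4) as follows. Omit $W$, let $Y\sim\mathcal N(\gamma,\Gamma)$, and replace $\sqrt n\,1\{(LY)_3=0\}$ by the Dirac function $\delta_0((LY)_3)$. Then apply $n^{-j/2}P_j(\partial/\partial\gamma)$ at $\gamma=0$.

**[3] Control of the normal integrals.** Let $Q$ be the Hessian of $H$ at $(T_*,b_*)$. Let $d\vartheta$ and $dz$ be the differentials of $\vartheta(T,b)$ and $z(T,b)$ there, evaluated on $X$. Then

$$X'QX=2\,dz'Y-dz'\Gamma dz .$$

Write $Y=\Gamma^{1/2}V$ and put $V_1=V-\Gamma^{1/2}dz$. It follows that $X'QX-|V|^2=-|V_1|^2$.

Suppose $LY=0$. Differentiating (2.8) gives $R_TY+R_\vartheta d\vartheta=0$, where $R_T$ and $R_\vartheta$ are the partial Jacobian matrices of $R$. The differential of $E_\vartheta T^\circ$ along $d\vartheta$ is $\Gamma dz$. So the differential of $\bar R$ is

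$$R_T\Gamma dz+R_\vartheta d\vartheta=-R_T\Gamma^{1/2}V_1 .$$

Lemma 2.3 now gives $|d\vartheta|\le C|V_1|$. Since $\beta$ is a coordinate of $d\vartheta$, we get $|V|+|\beta|\le C|V_1|$. Moreover, $L\Gamma^{1/2}$ has a bounded right inverse. Therefore

$$X'QX-|V|^2\le C-c(|V|^2+\beta^2)\qquad\text{whenever }|LY|\le1. \tag{A.7}$$

Split the mean as $\gamma=\Gamma L'(L\Gamma L')^{-1}L\gamma+\gamma^\circ$, so that $L\gamma^\circ=0$. The first part is a shift of $V$. Derivatives in that direction fall on the standard normal density of $V$ and produce polynomials. Derivatives in $\gamma^\circ$ leave $x$ and $(LY)_3$ unchanged, and fall on the first argument of $G_W$. On the support of the cut-off, $nH=X'QX/2+o(1)$. By (A.7), all resulting integrands are bounded by a polynomial times $\exp\{-c(|V|^2+\beta^2)\}$, apart from a kernel of bounded mass which confines $LY$ to size $O(n^{1/2-K_1})$.

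This bound justifies three replacements.

- The kernel is replaced by $q^2\delta_0(LY)$, with error $O(n^{1/2-K_1})$.
- The smooth factors are replaced by $\exp(X'QX/2)$ times their Taylor series in $n^{-1/2}$ through order $2M-1$, with error $O(n^{-M})$. The coefficient of $n^{-j/2}$ is a polynomial in $X$ with the parity of $j$.
- The cut-off is removed, with error $O(n^{-cK_2^2})$. This is $O(n^{-M})$ if $K_2$ was chosen large enough.

The same bound shows that all terms of total order $n^{-M}$ or smaller may be dropped.

**[4] Evaluation of the coefficients.** Every remaining term is a derivative at zero of

$$I(\gamma_1,\gamma)=\int E\big[\exp(X'QX/2+\gamma_1'X)\,\delta_0(LY)\big]d\beta,\qquad Y\sim\mathcal N(\gamma,\Gamma).$$

The quadratic form of $\Psi''$ is $X'QX+z'\Gamma z-2z'Y+2\omega'LY$. For positive definite $\Gamma$, completing the square gives

$$I(\gamma_1,\gamma)=C_0|\det\Psi''|^{-1/2}\exp(\mathbf j'\Omega\,\mathbf j/2),\qquad \mathbf j=(\gamma_1,\gamma,0), \tag{A.8}$$

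where $C_0$ is an absolute constant. For singular $\Gamma$, replace it by $\Gamma+\epsilon I$, for which (A.7) persists, and let $\epsilon\downarrow0$. By (A.7), $I(0,0)\le C$, so $|\det\Psi''|\ge c$. Thus $\Omega$ exists and is bounded, and (A.8) holds in all cases.

Derivatives of odd order of (A.8) vanish at zero. By the parity statements in Steps 2 and 3, all odd powers of $n^{-1/2}$ therefore disappear, and

$$E[F]=\sum_{j<M}n^{-j}I_j(F)+O(n^{-M}). \tag{A.9}$$

To compute $I_j(F)$, multiply the series in (A.6) by the Taylor series of Step 3, and sum over $W$. Then evaluate each monomial by the pairing formula for normal moments, with $\Omega$ in place of the covariance matrix, and multiply by $I(0,0)$.

In these series, the factor multiplying $F\exp(n\Psi)$ has leading term $(2\pi/\chi_*)\mathcal A$. Indeed, (2.10) and Stirling's formula contribute $(2\pi/\chi_*)(r/q)T_{14}^{1/2}\sum_lT_{14}^{1-l}d_l$. The kernel contributes $q^2$. The function $\varphi$ contributes $\exp(-z_8)$ and the tilted means of Lemma A.1.

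Taking $F=1$ in (A.9) gives $I_0(1)=1+O(1/n)$. In particular, $\mathcal A\ge c$ at the stationary point. Divide (A.9) by its version for $F=1$. This gives an expansion with leading term $F(m_*,q_*,b_*)$. Its coefficient of $1/n$ comes from pairing the quadratic term of $F$ with itself, and the linear term of $F$ with the linear term of $\log\mathcal A$ and the cubic term of $\Psi$. This is (2.12).

By Lemma A.1, the coefficients depend only on $N_1/n$, $N_2/n$ and $\mathcal H_n$, and not on the perturbation or its sign. The map $\bar R$ is affine in $N_1/n$. By Lemma 2.3 and the implicit function theorem, $\vartheta_*$ extends smoothly in $N_1/n$ to a neighbourhood of fixed size, with bounded derivatives. So do the coefficients, since $|\det\Psi''|$ and $\mathcal A$ stay away from zero.

**[5] Removal of the perturbation.** Let $(\theta^\pm,b^\pm)$ be the solutions for the two signs of $\varepsilon_1$, and let $(\hat\theta,\hat b)$ be any minimizer of $\mathcal L$. On $\mathcal E$, optimality and strong convexity give

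$$c\|\theta^\pm-\hat\theta\|^2+\varepsilon_1(b^\pm-\hat b)\le C\varepsilon_2 .$$

Hence $\|\theta^\pm-\hat\theta\|\le Cn^{-K_1/2}$ and

$$b^+-Cn^{-K_1}\le\hat b\le b^-+Cn^{-K_1}.$$

Apply (A.9), for both signs, to a bounded smooth function which equals $b$ on $\mathcal X$. The two expansions coincide, so $E[(b^--b^+)1_{\mathcal E}]=O(n^{-M})$. Therefore $E[|\hat b-b^+|1_{\mathcal E}]=O(n^{-M})$. Since $F$ is bounded, and Lipschitz in $(m,q,b)$ on $\mathcal X$, the expansion holds for $(\hat\theta,\hat b)$. ∎
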